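\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{informalbn}{Theorem 2 (Informal)}
\newtheorem*{informaltn}{Theorem 3 (Informal)}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\poly}{poly}
\newcommand\MAIN{\textsc{Backtracking-Perceptron}\xspace}
\newcommand\BP{\textsc{Balanced-Perceptron}\xspace}
\newcommand\BAL{\textsc{Balance}\xspace}

\title{Balancing the Perceptron:\\ Label-Optimal and Nearly Sample-Optimal Learning of Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient algorithms for learning a halfspace under heavy label noise have so far needed polynomially more examples than inefficient ones. We close this gap, up to logarithmic factors, for the problem of recovering a homogeneous halfspace to disagreement $\epsilon$ under an isotropic log-concave distribution. Under $\eta$-bounded noise, our Perceptron-based active learner queries $O\big(\frac{d\ln(1/\epsilon)+\ln(1/\delta)}{(1-2\eta)^2}\big)$ labels, with no hidden logarithms, and draws $\tilde O\big(\frac{d}{(1-2\eta)^2\epsilon}\big)$ examples. The second bound improves the previous one by a factor of $\frac1{1-2\eta}$. Under Tsybakov noise with any exponent $\alpha\in(0,1)$, the same algorithm queries $\tilde O(d\epsilon^{-(2-2\alpha)/\alpha})$ labels and draws $\tilde O(d\epsilon^{-(2-\alpha)/\alpha})$ examples. Both rates are nearly optimal, and both improve polynomially on earlier efficient algorithms. The main new tool is a spectral procedure that reweights a wide band around the current halfspace so that the Perceptron update makes progress in it.
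\end{abstract}

\section{Introduction}

We consider active learning of a homogeneous halfspace $u\in\R^d$ from a stream of examples with noisy labels. The learner has to find $v$ with $\P[\sign(v\cdot X)\neq\sign(u\cdot X)]\le\epsilon$. It spends three resources: labels, unlabeled examples and time.

Suppose that each label is flipped with probability at most $\eta<\frac12$, and write $\zeta=1-2\eta$. Yan and Zhang~\cite{YZ17} showed that under the uniform distribution on the sphere, a modified Perceptron succeeds with probability $1-\delta$ using
\[
O\Big(\frac{d}{\zeta^2}\ln\frac1\epsilon\Big(\ln\frac{d}{\zeta\delta}+\ln\ln\frac1\epsilon\Big)\Big)\text{ labels},\qquad
\tilde O\Big(\frac{d}{\zeta^3\epsilon}\Big)\text{ examples},\qquad
\tilde O\Big(\frac{d^2}{\zeta^3\epsilon}\Big)\text{ time}.
\]
(Throughout, $\tilde O$ hides powers of $\ln\frac{d}{\zeta\epsilon\delta}$.) Zhang and Li~\cite{ZL21} extended these rates, up to logarithms, to log-concave distributions. With unlimited computation, about $d/(\zeta^2\epsilon)$ examples suffice~\cite{MN06}.

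The extra factor of $1/\zeta$ comes from the sampling rule. At angle $\theta$ from the target, these algorithms use only examples in a band of mass about $\zeta\theta$ around the current boundary. The mass can be raised to $\sqrt\zeta\,\theta$~\cite{DKTZ20a}, but in a wider band uneven noise can cancel the expected update. Thin bands cost even more under Tsybakov noise, where the labels in a set of small mass can be almost random. The known efficient active learners for that model have suboptimal rates, and require the noise exponent to exceed $\frac12$~\cite{ZL21} or $\frac13$~\cite{LZ24}.

Can a polynomial-time learner be nearly optimal in labels and in examples at once? We show that it can, in both noise models. After a suitable reweighting, the Perceptron can use a band whose mass is $\theta$ up to logarithmic factors.

\subsection{Our Results}

Our algorithm, \MAIN, works under every isotropic log-concave distribution and under the uniform distribution on the sphere. In the \emph{bounded noise setting} it improves all three bounds of~\cite{YZ17}.

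\begin{informalbn}
Under $\eta$-bounded noise, with probability at least $1-\delta$, \MAIN
(1) outputs a halfspace with disagreement at most $\epsilon$;
(2) queries $O\big(\frac{d\ln(1/\epsilon)+\ln(1/\delta)}{\zeta^2}\big)$ labels;
(3) draws $\tilde O\big(\frac{d}{\zeta^2\epsilon}\big)$ examples;
(4) runs in time $\tilde O\big(\frac{d^2}{\zeta^2}(\frac1\epsilon+\frac1\zeta)\big)$.
\end{informalbn}

Item (2) matches the lower bound of~\cite{YZ17} up to a universal constant whenever $\eta\ge\frac14$ or $\delta\ge\epsilon^d$. Item (3) is optimal up to logarithmic factors.

The analysis allows the flipping probability to reach $\frac12$ on a set of mass $\epsilon/\mathrm{polylog}$. It therefore also covers the \emph{Tsybakov noise setting}.

\begin{informaltn}
Under Tsybakov noise with any fixed exponent $\alpha\in(0,1)$, \MAIN reaches disagreement $\epsilon$ in polynomial time, with $\tilde O(d\epsilon^{-(2-2\alpha)/\alpha})$ labels and $\tilde O(d\epsilon^{-(2-\alpha)/\alpha})$ examples.
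\end{informaltn}

Up to logarithmic factors, this number of examples is optimal, and this number of labels is optimal among learners that draw polynomially many examples (Theorem~\ref{thm:lb}). The algorithm also tolerates adversarial noise of rate $\Omega(\epsilon)$ with $O(d\ln\frac1\epsilon+\ln\frac1\delta)$ labels (Theorem~\ref{thm:an}).

Our optimality statements concern disagreement with $u$, the criterion in the main theorems of~\cite{YZ17}. The upper bounds also hold for excess error, and improve on earlier efficient algorithms there. For that weaker criterion they do not reach the statistical rates, which are $d/(\zeta\epsilon)$ examples under bounded noise, and $d\epsilon^{2\alpha-2}$ labels and $d\epsilon^{\alpha-2}$ examples under Tsybakov noise. Our constants and powers of logarithms are large, and we have not optimized them.

\begin{table}[t]
\centering
\caption{Efficient active learners under bounded noise, with $\zeta=1-2\eta$.}
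\label{tab:bn}
\begin{tabular}{llll}
\toprule
Algorithm & Distribution & Labels & Examples\\
\midrule
\cite{YZ17} & uniform & $O\big(\frac d{\zeta^2}\ln\frac1\epsilon\,(\ln\frac d{\zeta\delta}+\ln\ln\frac1\epsilon)\big)$ & $\tilde O(\frac d{\zeta^3\epsilon})$\\[2pt]
\cite{ZSA20} & log-concave & $\tilde O(\frac d{\zeta^4})$ & $\tilde O(\frac d{\zeta^5\epsilon})$\\[2pt]
\cite{ZL21} & log-concave & $\tilde O(\frac d{\zeta^2})$ & $\tilde O(\frac d{\zeta^3\epsilon})$\\[2pt]
This work & log-concave & $O\big(\frac1{\zeta^2}(d\ln\frac1\epsilon+\ln\frac1\delta)\big)$ & $\tilde O(\frac d{\zeta^2\epsilon})$\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[t]
\centering
\caption{Efficient learners under Tsybakov noise and log-concave distributions. Logarithms are omitted.}
\label{tab:tn}
\begin{tabular}{llll}
\toprule
Algorithm & Exponent & Labels & Examples\\
\midrule
\cite{DKKTZ21} & $\alpha>0$ & $\poly(d)\,\epsilon^{-O(1/\alpha^2)}$ or $(d/\epsilon)^{O(1/\alpha)}$ & same as labels\\
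\cite{ZL21} & $\alpha>1/2$ & $d\epsilon^{-(2-2\alpha)/(2\alpha-1)}$ & $d\epsilon^{-(2-\alpha)/(2\alpha-1)}$\\
\cite{LZ24} & $\alpha>1/3$ & $d\epsilon^{-(8-6\alpha)/(3\alpha-1)}$ & $d\epsilon^{-(8-4\alpha)/(3\alpha-1)}$\\
This work & $\alpha>0$ & $d\epsilon^{-(2-2\alpha)/\alpha}$ & $d\epsilon^{-(2-\alpha)/\alpha}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Efficient Active Learning of Halfspaces.}
Querying near the current boundary is the basis of the active Perceptron~\cite{DKM05} and of margin-based learning~\cite{BL13,ABL14}. Tables~\ref{tab:bn} and~\ref{tab:tn} list the results closest to ours. The example counts for~\cite{ZL21} are computed from its band widths and iteration counts. The papers~\cite{ZL21,LZ24} allow a somewhat larger class of distributions than we do, and~\cite{ZL21} attains the exponent $(2-2\alpha)/\alpha$ under the stronger \emph{geometric} Tsybakov condition. Shen~\cite{S21} tolerates adversarial noise $\Omega(\epsilon)$ with $\tilde O(d)$ labels, so in that model our gain is only logarithmic. We keep the epoch structure of~\cite{YZ17}, as well as its idea of controlling the iterates from their last visit near $u$. The sufficiency of a band of mass $\sqrt\zeta\,\theta$ without reweighting is an observation of~\cite{DKTZ20a}.

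\paragraph{Reweighting and Spectral Methods.}
Diakonikolas, Kontonis, Tzamos and Zarifis~\cite{DKTZ20b} reduced learning to finding a nonnegative reweighting under which the current hypothesis correlates negatively with the labels; see also~\cite{CKMY20}. Together with Kane, they found such certificates in polynomial time~\cite{DKKTZ21}, using degree-two Chow parameters in a band as a warm start. Our weights are certificates in this sense. What is new is a construction that keeps a constant fraction of a wide band, and so loses no polynomial factor. Removing data along eigenvectors is familiar from robust learning~\cite{KLS09,ABL14,DKKLMS16}, where one removes tails along a top eigenvector. Our procedure removes a thin central slab along a bottom eigenvector.

\paragraph{Noisy Search.}
The additive dependence on $\ln\frac1\delta$ comes from the backtracking walk of Feige, Raghavan, Peleg and Upfal~\cite{FRPU94}, which we apply to the sequence of epochs.

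\section{Definitions and Settings}

Examples $(X,Y)\in\R^d\times\{\pm1\}$ are drawn i.i.d.\ from a distribution $D$, with $d\ge2$. The learner sees $X$ and may ask the labeling oracle for $Y$. Each example has a single label, so the noise cannot be averaged out by repeating a query.

The marginal $D_X$ is isotropic and log-concave, and is otherwise unknown. This covers the uniform distribution on the sphere: multiplying each example by an independent $\chi_d$ variable makes it Gaussian, and changes neither the signs nor the noise conditions below.

For the target unit vector $u$, define
\[
\beta(x)=1-2\,\P[Y\ne\sign(u\cdot x)\mid X=x],\qquad \dis(v)=\P[\sign(v\cdot X)\ne\sign(u\cdot X)].
\]
Thus $\E[Y\mid X=x]=\beta(x)\sign(u\cdot x)$.

\begin{definition}[Bounded Noise~\cite{MN06}]
The noise is $\eta$-bounded if $\beta(x)\ge1-2\eta>0$ for all $x$.
\end{definition}

\begin{definition}[Tsybakov Noise~\cite{T04}]
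Let $A>0$, $\alpha\in(0,1)$ and $\kappa=\frac{1-\alpha}\alpha$. The noise is $(A,\alpha)$-Tsybakov if $\beta\ge0$ and $\P[\beta(X)\le\xi]\le A\xi^{1/\kappa}$ for all $\xi>0$.
\end{definition}

\begin{definition}[Adversarial Noise~\cite{ABL14}]
The noise is $\nu$-adversarial if $\P[Y\ne\sign(u\cdot X)]\le\nu$.
\end{definition}

Given $\epsilon,\delta\in(0,\frac12]$ and the noise parameters, the learner must output $v$ with $\dis(v)\le\epsilon$, with probability at least $1-\delta$. Time is counted in arithmetic operations.

Our algorithm depends on the noise through one number $\zeta\in(0,1]$. Let
\[
\ell=\ln\frac{d}{\zeta\epsilon\delta}\ \ge 2,\qquad L=C_0\ell .
\]
We call $\zeta$ \emph{valid} if one of the following holds.
\begin{itemize}
\item[(N1)] $\beta\ge0$ and $\P[\beta(X)<\zeta]\le\epsilon L^{-15}$.
\item[(N2)] $\zeta=1$ and the noise is $c_\nu\epsilon$-adversarial.
\end{itemize}
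Under $\eta$-bounded noise, $\zeta=1-2\eta$ satisfies (N1).

The universal constants are fixed in this order: $K$ and $\Lambda$ from Lemma~\ref{lem:band}; then $c_s\le\frac12$ and $c_\nu$, sufficiently small; then $C_1$, $C_2$ and $C_0$, sufficiently large. The letters $c,C$ denote positive universal constants that do not depend on $C_0,C_1,C_2$.

\section{Main Algorithm}

\MAIN (Algorithm~\ref{alg:main}) runs a sequence of epochs at radii $R_k=2^{-k}/8$, for $0\le k\le k_0=\lceil\log_2(K/\epsilon)\rceil$. An epoch either returns a much better halfspace or aborts. An abort indicates that its starting point was wrong, and the algorithm then steps back one level. Since errors are repaired, an epoch may fail with probability $e^{-\Omega(d)}$, however small $\delta$ is.

For a list $\mathcal V$ of vectors, $\textsc{Center}(\mathcal V,\xi)$ is any element within distance $2\xi$ of more than half of the list, counting itself. If there is none, it is an arbitrary unit vector.

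\begin{algorithm}[H]
\caption{\MAIN}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Labeling oracle, target error $\epsilon$, confidence $\delta$, noise parameter $\zeta$.
\STATE Take three unit vectors at pairwise angle $2\pi/3$. Run \BP from each, with $R=2$ and $h=d+\ln\frac1\delta$. Let $v_0\gets\textsc{Center}(\text{the three outputs},\frac1{100})$.
\STATE $k\gets0$; $\mathcal V\gets$ the empty list.
\FOR{$I=2k_0+\lceil\frac1d\ln\frac4\delta\rceil$ rounds}
\STATE Run \BP from $v_k$, with $R=R_k$ and $h=d$.
\IF{it aborts}
\STATE $k\gets\max\{k-1,0\}$.
\ELSIF{$k<k_0$}
\STATE $k\gets k+1$; $v_k\gets$ its output.
\ELSE
\STATE Append its output to $\mathcal V$.
\ENDIF
\ENDFOR
\RETURN $\textsc{Center}(\mathcal V,R_{k_0}/200)$.
\end{algorithmic}
\end{algorithm}

To describe an epoch, fix a unit vector $w$ at angle $\theta$ from $u$, and a width $b\le1$. Define
\[
B=\{x:|w\cdot x|\le b\},\qquad x^\perp=x-(w\cdot x)w,\qquad t=\frac{w\cdot x}b,\qquad z=x^\perp+tw .
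\]
So $z$ is the example after the band has been stretched to unit width. We write $\P_B$ and $\E_B$ for conditioning on $B$. In the new coordinates $u\cdot x=\rho\,a\cdot z$, where
\[
\rho=\sqrt{\sin^2\theta+b^2\cos^2\theta},\qquad a=(u^\perp+b\cos\theta\,w)/\rho,\qquad\|a\|=1 .
\]
For a weight function $q(x)\ge0$, define its \emph{signal} and its \emph{imbalance} by
\[
S(q)=\E_B[y\,q\,a\cdot z]=\E_B[\beta\, q\,|a\cdot z|],\qquad \mu(q)=\E_B[y\,t\,q].
\]
Since $u\cdot x^\perp=u\cdot x-bt\cos\theta$, the weighted Perceptron update $yqx^\perp$ satisfies
\begin{equation}
u\cdot\E_B[y\,q\,x^\perp]=\rho\,S(q)-b\cos\theta\,\mu(q).
\label{eq:progress}
\end{equation}
Earlier Perceptron analyses make the last term small by shrinking $b$. We instead choose $q$ so that $|\mu(q)|$ is at most $S(q)$ times a polylogarithmic factor.

This is needed only when $\zeta$ is small. We say that \emph{balancing is on} if $\zeta<L^{-28}$, which can happen only under (N1). The relative band width $s$, the batch size $m$ and the weight cap $\bar q$ are
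\[
(s,m,\bar q)=\begin{cases}\big(L^{-12},\ \lceil d/(\zeta L^4)\rceil,\ L^2\big)&\text{if balancing is on,}\\ \big(c_s\sqrt\zeta,\ 1,\ 1\big)&\text{otherwise.}\end{cases}
\]
In both cases $s\ge c_sL^{-14}$ and $\bar q/s\le C\min\{\zeta^{-1/2},L^{14}\}$.

\begin{algorithm}[H]
\caption{\BP}
\label{alg:epoch}
\begin{algorithmic}[1]
\REQUIRE Unit vector $w_0$, radius $R\le2$, confidence parameter $h$.
\STATE $b\gets sR$;\quad $N\gets\lceil C_2h/(\zeta^2m)\rceil$;\quad $T\gets Nm$;\quad $\tau\gets C_1R/(\zeta T)$.
\STATE $W\gets\{x:|w_0\cdot x|\le\Lambda R,\ \|x\|\le\Lambda\sqrt d\}$.
\STATE If balancing is on, rejection sample a \emph{pool} of $n=\lceil d/\zeta^2\rceil$ examples from $W$ and query their labels.
\FOR{$i=0,\dots,N-1$}
\STATE Define $B,x^\perp,t,z$ using $w=w_i$. Let $q$ be the output of \BAL if balancing is on, and $\one_{B\cap W}$ otherwise.
\STATE Draw fresh examples, accepting $x$ with probability $q(x)/\bar q$, until $m$ are accepted. Query their labels, and let $g_i$ be the sum of $yx^\perp$ over them.
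\STATE $w_{i+1}\gets(w_i+\tau g_i)/\|w_i+\tau g_i\|$. If $\|w_{i+1}-w_0\|>R$, \textbf{abort}.
\ENDFOR
\RETURN $w_N$.
\end{algorithmic}
\end{algorithm}

Procedure \BAL (Algorithm~\ref{alg:balance}) uses only the pool, so it costs no further labels. Let
\[
\hat\E[F]=\frac{\P[W]}{\P[B]}\cdot\frac1n\sum_{(x,y)\in\text{pool},\ x\in B}F(x,y),\qquad\hat\mu(q)=\hat\E[y\,t\,q],\qquad\psi_f=\min\{(f\cdot z)^2,L^2\}.
\]
The procedure is invariant under rescaling of $\hat\E$, so it does not need to know $\P[W]/\P[B]$.

\begin{algorithm}[H]
\caption{\BAL}
\label{alg:balance}
\begin{algorithmic}[1]
\STATE $q_0\gets\one_{B\cap W}$; $J\gets\lceil\log_2\frac1\zeta\rceil$. Choose $\sigma\in\{\pm1\}$ with $\sigma\hat\mu(q_0)\ge0$.
\FOR{$j=0,\dots,J-1$}
\STATE Let $M=\sigma\hat\E[y\,t\,q_j\,zz^\top]$. By the power method, without forming $M$, find unit vectors $f,f'$ with\\
\quad $f^\top Mf\le\lambda_{\min}(M)+\frac{\|M\|}{8L^4}$ \ and \ $f'^\top Mf'\ge\lambda_{\max}(M)-\frac{\|M\|}{8L^4}$. \label{line:eig}
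\STATE $q_{j+1}\gets q_j\min\{1,L^2\psi_f\}$;\quad $q'\gets q_j(\psi_f-L^{-2})_+$;\quad $q''\gets q_j(1-\psi_{f'}/L^2)$.
\STATE If some $p\in\{q_{j+1},q',q''\}$ has $\sigma\hat\mu(p)<0$, \textbf{return} the convex combination of $q_j$ and $p$ with $\hat\mu=0$. \label{line:mix}
\STATE If $\sigma\hat\mu(q_{j+1})>\frac12\sigma\hat\mu(q_j)$, \textbf{return} $q_j$. \label{line:stall}
\ENDFOR
\STATE \textbf{return} $q_J$. \label{line:end}
\end{algorithmic}
\end{algorithm}

The idea is as follows. If the imbalance of $q_j$ is much larger than its signal, then $a^\top Ma$ is much smaller than the imbalance, and hence so is $f^\top Mf$. This leaves two possibilities.
\begin{enumerate}
\item The imbalance is concentrated in the slab $|f\cdot z|\le1/L$. Downweighting the slab halves the imbalance, and costs only an $O(1/L)$ fraction of the band.
\item A weight supported outside the slab has imbalance of the opposite sign. Mixing with it cancels the imbalance.
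\end{enumerate}
In neither case does $f$ have to be correlated with $a$. The weight $q''$ serves only to bound $\|M\|$, so that rough eigenvectors suffice.

\section{Performance Guarantees}

We begin with lower bounds, and then give the upper bounds in the three noise models. All proofs are in the appendices.

\subsection{Lower Bounds}

For the uniform distribution, $d>4$, $\epsilon\le\frac1{4\pi}$ and $\delta\le\frac14$, Theorem~1 of~\cite{YZ17} states that $\Omega\big((d\ln\frac1\epsilon+\eta\ln\frac1\delta)/(1-2\eta)^2\big)$ labels are necessary under $\eta$-bounded noise. The other benchmarks follow from a standard use of Fano's inequality. The rate in item~1 is known (see the discussion in~\cite{DKTZ20a}) and is included for completeness.

\begin{theorem}
\label{thm:lb}
Let $D_X$ be standard Gaussian, $d\ge C$ and $\epsilon\le c$. Suppose a learner draws at most $n_u$ examples and queries at most $n_l$ labels. Suppose it achieves $\dis(v)\le\epsilon$ with probability at least $\frac34$, for every target and every oracle in the given noise class.
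\begin{enumerate}
\item For $\eta$-bounded noise with $\eta\ge\frac14$, we have $n_u=\Omega\big(\frac d{(1-2\eta)^2\epsilon}\big)$.
\item For $(A,\alpha)$-Tsybakov noise with $A\ge2^{1/\kappa}$, we have $n_u=\Omega_\alpha(d\epsilon^{-(2-\alpha)/\alpha})$ and $n_l=\Omega_\alpha\big(d\epsilon^{-(2-2\alpha)/\alpha}/\ln^\kappa(2n_u)\big)$.
\end{enumerate}
\end{theorem}

\subsection{Bounded Noise}

\begin{theorem}[\MAIN under Bounded Noise]
\label{thm:bn}
Suppose the noise is $\eta$-bounded and $\zeta=1-2\eta$, or more generally that $\zeta$ is valid. Then with probability at least $1-\delta$, Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}
\item Its output $v$ satisfies $\dis(v)\le\epsilon$.
\item It queries $O\Big(\dfrac{d\ln(1/\epsilon)+\ln(1/\delta)}{\zeta^2}\Big)$ labels.
\item It draws $O\Big(\dfrac{d\ln(1/\epsilon)+\ln(1/\delta)}{\zeta^2\epsilon}\cdot\min\{\zeta^{-1/2},\ell^{14}\}\Big)$ examples.
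\item It runs in time $\tilde O\Big(\dfrac{d^2}{\zeta^2}\Big(\dfrac1\epsilon+\dfrac1\zeta\Big)\Big)$.
\end{enumerate}
\end{theorem}

The theorem rests on the following guarantee for one epoch. Its first item does not assume that $w_0$ is within distance $R$ of $u$, and this is what allows backtracking.

\begin{lemma}[\BP]
\label{lem:epoch}
Suppose $\zeta$ is valid, $R_{k_0}\le R\le2$, $d\le h\le d+\ell$ and $\|w_0-u\|\le\sqrt3$. Then with probability at least $1-e^{-8h}-e^{-8\ell}$, Algorithm~\ref{alg:epoch} has both of the following properties.
\begin{enumerate}
\item If it does not abort, then $\|w_N-u\|\le R/200$.
\item If $\|w_0-u\|\le R/4$, then it does not abort.
\end{enumerate}
\end{lemma}

\subsection{Tsybakov Noise}

Under Tsybakov noise, (N1) holds with $\zeta$ equal to $\epsilon^\kappa$ up to logarithmic factors.

\begin{theorem}[\MAIN under Tsybakov Noise]
\label{thm:tn}
Suppose the noise is $(A,\alpha)$-Tsybakov. Let $\zeta$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $A\zeta^{1/\kappa}\le\epsilon L^{-15}$. Then with probability at least $1-\delta$, Algorithm~\ref{alg:main} has the following properties.
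\begin{enumerate}
\item Its output $v$ satisfies $\dis(v)\le\epsilon$.
\item It queries $\tilde O(d\epsilon^{-(2-2\alpha)/\alpha})$ labels.
\item It draws $\tilde O(d\epsilon^{-(2-\alpha)/\alpha})$ examples.
\item It runs in time $\tilde O\big(d^2(\epsilon^{-(2-\alpha)/\alpha}+\epsilon^{-(3-3\alpha)/\alpha})\big)$.
\end{enumerate}
The hidden factors are constants depending on $A$ and $\alpha$, times $(\ln\frac d{\epsilon\delta})^{O(1/\alpha)}$.
\end{theorem}

\subsection{Adversarial Noise}

\begin{theorem}[\MAIN under Adversarial Noise]
\label{thm:an}
Suppose the noise is $\nu$-adversarial with $\nu\le c_\nu\epsilon$, and let $\zeta=1$. Then with probability at least $1-\delta$, Algorithm~\ref{alg:main} outputs $v$ with $\dis(v)\le\epsilon$, using $O(d\ln\frac1\epsilon+\ln\frac1\delta)$ labels, $O\big(\frac1\epsilon(d\ln\frac1\epsilon+\ln\frac1\delta)\big)$ examples and $\tilde O(d^2/\epsilon)$ time.
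\end{theorem}

\section{Implications to Passive Learning}

A passive learner can run Algorithm~\ref{alg:main} on its sample and ignore the labels that are not queried. Theorems~\ref{thm:bn} and~\ref{thm:tn} therefore give the following.

\begin{corollary}
Under any isotropic log-concave distribution, a homogeneous halfspace can be learned in polynomial time to disagreement $\epsilon$, with probability at least $1-\delta$, from
(1) $\tilde O\big(\frac d{(1-2\eta)^2\epsilon}\big)$ labeled examples under $\eta$-bounded noise;
(2) $\tilde O(d\epsilon^{-(2-\alpha)/\alpha})$ labeled examples under $(A,\alpha)$-Tsybakov noise, for any fixed $A$ and $\alpha$.
\end{corollary}

Both rates match Theorem~\ref{thm:lb} up to logarithmic factors. So for these recovery problems, polynomial running time costs at most a polylogarithmic factor in sample size. Whether the same is true for excess error remains open.

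\begin{thebibliography}{99}\small
\bibitem{ALPT10} R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. \emph{J. Amer. Math. Soc.}, 2010.
\bibitem{ABL14} P. Awasthi, M.-F. Balcan, P. Long. The power of localization for efficiently learning linear separators with noise. \emph{STOC}, 2014.
\bibitem{BL13} M.-F. Balcan, P. Long. Active and passive learning of linear separators under log-concave distributions. \emph{COLT}, 2013.
\bibitem{BBL05} S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 2005.
\bibitem{CKMY20} S. Chen, F. Koehler, A. Moitra, M. Yau. Classification under misspecification: halfspaces, generalized linear models, and evolvability. \emph{NeurIPS}, 2020.
\bibitem{DKM05} S. Dasgupta, A. Kalai, C. Monteleoni. Analysis of Perceptron-based active learning. \emph{COLT}, 2005.
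\bibitem{DKKLMS16} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. \emph{FOCS}, 2016.
\bibitem{DKKTZ21} I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. A polynomial time algorithm for learning halfspaces with Tsybakov noise. arXiv:2010.01705.
\bibitem{DKTZ20a} I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Learning halfspaces with Massart noise under structured distributions. \emph{COLT}, 2020. arXiv:2002.05632.
\bibitem{DKTZ20b} I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Learning halfspaces with Tsybakov noise. arXiv:2006.06467.
\bibitem{FRPU94} U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. \emph{SIAM J. Comput.}, 1994.
\bibitem{KLS09} A. Klivans, P. Long, R. Servedio. Learning halfspaces with malicious noise. \emph{JMLR}, 2009.
\bibitem{KW92} J. Kuczy\'nski, H. Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.}, 1992.
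\bibitem{LZ24} Y. Li, C. Zhang. Efficient active learning halfspaces with Tsybakov noise: a non-convex optimization approach. \emph{AISTATS}, 2024. arXiv:2310.15411.
\bibitem{LV07} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 2007.
\bibitem{MN06} P. Massart, \'E. N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.}, 2006.
\bibitem{S21} J. Shen. On the power of localized Perceptron for label-optimal learning of halfspaces with adversarial noise. \emph{ICML}, 2021. arXiv:2012.10793.
\bibitem{T04} A. Tsybakov. Optimal aggregation of classifiers in statistical learning. \emph{Ann. Statist.}, 2004.
\bibitem{YZ17} S. Yan, C. Zhang. Revisiting Perceptron: efficient and label-optimal learning of halfspaces. \emph{NIPS}, 2017. arXiv:1702.05581.
\bibitem{ZL21} C. Zhang, Y. Li. Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. \emph{COLT}, 2021. arXiv:2102.05312.
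\bibitem{ZSA20} C. Zhang, J. Shen, P. Awasthi. Efficient active learning of sparse halfspaces with arbitrary bounded noise. \emph{NeurIPS}, 2020. arXiv:2002.04840.
\end{thebibliography}

\appendix

\section{Proofs of Theorems~\ref{thm:bn}, \ref{thm:tn} and~\ref{thm:an}}

We deduce the theorems from Lemma~\ref{lem:epoch}, which is proved in Appendix~\ref{app:epoch}.

\begin{proof}[Proof of Theorem~\ref{thm:bn}]
\emph{Item 1.} By Lemma~\ref{lem:init}, $\|v_0-u\|\le\frac3{100}<R_0/4$ except with probability $\delta/4$. Condition on such a $v_0$. An epoch of radius $R$ that returns has moved by at most $R$. Hence every $v_k$ is within $\sum_jR_j\le\frac14$ of $v_0$, and Lemma~\ref{lem:epoch} applies in every round.

Call a round \emph{faulty} if a conclusion of that lemma fails, and let $h_0=\min\{d,\ell\}\ge2$. Given the past, a round is faulty with probability at most $2e^{-8h_0}$. So at least $I/4$ rounds are faulty with probability at most
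\[
2^I(2e^{-8h_0})^{I/4}\le e^{-Ih_0}\le\delta/4,
\]
where we used $Id\ge\ln\frac4\delta$ and $\ell\ge\ln\frac4\delta$. Assume that fewer than $I/4$ rounds are faulty.

When the algorithm is at level $k$, its \emph{records} are $v_1,\dots,v_k$ and the elements of $\mathcal V$. Call $v_j$ good if $\|v_j-u\|\le R_j/4$. Call an element of $\mathcal V$ good if it is within $R_{k_0}/200$ of $u$. Let $\Psi$ be the number of good records minus the number of other records.

Every round changes $\Psi$ by at most one. If a non-faulty round returns, it adds a good record, because $R_k/200\le R_{k+1}/4$. If a non-faulty round aborts, then $\|v_k-u\|>R_k/4$. In that case $k\ge1$, and a record that is not good is removed. So every non-faulty round increases $\Psi$, and at the end $\Psi>I/2\ge k_0$.

The records $v_j$ contribute at most $k_0$ to $\Psi$. Therefore more than half of $\mathcal V$ is good. By Lemmas~\ref{lem:center} and~\ref{lem:band}, $\dis(v)\le3KR_{k_0}/200\le\epsilon$.

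\emph{Item 2.} An epoch queries at most $n+T=O(h/\zeta^2)$ labels. The values of $h$ over all epochs sum to $3(d+\ln\frac1\delta)+Id=O(d\ln\frac1\epsilon+\ln\frac1\delta)$. Let $n_l\ge4\ln\frac4\delta$ be the resulting deterministic bound on the number of labels.

\emph{Item 3.} Every epoch has $R\ge R_{k_0}\ge\epsilon/(16K)$. By Lemmas~\ref{lem:adm} and~\ref{lem:band}, each example drawn is accepted with conditional probability at least $p=cs\epsilon/\bar q$. Every accepted example is labeled, so at most $n_l$ are accepted. By the Chernoff bound, $O(n_l/p)$ examples are drawn, except with probability $e^{-n_l/4}\le\delta/4$. Now use $\bar q/s\le C\min\{\zeta^{-1/2},L^{14}\}$.

\emph{Item 4.} Each example drawn is processed in time $\tilde O(d)$, and \textsc{Center} takes time $\tilde O(d)$. If balancing is on, \BAL is called at most $n_l/m=\tilde O(1/\zeta)$ times. By Lemma~\ref{lem:power}, each call makes $O(JL^5)$ products with $M$, at cost $O(nd)$ each. These calls take total time $\tilde O(d^2/\zeta^3)$.
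\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:tn} and~\ref{thm:an}]
Theorem~\ref{thm:an} is case (N2) of Theorem~\ref{thm:bn}.

In Theorem~\ref{thm:tn}, the chosen $\zeta$ satisfies (N1), so it remains to bound $\zeta$ from below. Let $\ell_0=\ln\frac d{\epsilon\delta}$ and $\zeta_*=(\xi\epsilon/\ell_0^{15})^\kappa$, with $\xi\in(0,1)$. For $\zeta\in[\zeta_*/2,\zeta_*]$ we have $L=O_\alpha(\ell_0\ln\frac e\xi)$. Hence $A\zeta^{1/\kappa}L^{15}=O_{A,\alpha}(\xi\ln^{15}\frac e\xi)\cdot\epsilon$, which is at most $\epsilon$ for a small enough $\xi=\xi(A,\alpha)$. So the chosen $\zeta$ is at least $\zeta_*/2$. Substituting this in Theorem~\ref{thm:bn} gives the claim.
\end{proof}

\section{Performance Guarantees of \BP}
\label{app:epoch}

This section turns the expected progress of one step (Lemma~\ref{lem:progress}) into a bound on the whole trajectory.

Call an epoch \emph{accurate} if balancing is off, or if the event of Lemma~\ref{lem:pool} holds and line~\ref{line:eig} of \BAL always succeeds. By Lemmas~\ref{lem:power} and~\ref{lem:pool}, an epoch is accurate except with probability $e^{-10\ell}+NJe^{-L}\le2e^{-10\ell}$.

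\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Let $r=R/2000$, $\Delta_i=\|w_i-u\|$ and $\Phi_i=\sqrt{\Delta_i^2+r^2}$. Let $\theta_i$, $G_i$ and $\bar S_i$ be the quantities of Lemma~\ref{lem:progress} at step $i$, and let $\bar g_i=g_i-mG_i$. For steps after an abort, set $\bar g_i=0$. Every executed step has $\|w_i-w_0\|\le R$.

\emph{One step.} Since $g_i\perp w_i$, we have $\|w_i+\tau g_i\|\ge1$. The normalization is thus a projection onto the unit ball, and
\[
\Delta_{i+1}^2\le\|w_i+\tau g_i-u\|^2=\Delta_i^2-2\tau u\cdot g_i+\tau^2\|g_i\|^2 .
\]
Using the concavity of the square root and $\|g_i\|^2\le2m^2\|G_i\|^2+2\|\bar g_i\|^2$, we get
\begin{equation}
\Phi_{i+1}-\Phi_i\le D_i-\frac{\tau\,u\cdot\bar g_i}{\Phi_i}+\frac{\tau^2\|\bar g_i\|^2}r,
\qquad D_i=-\frac{\tau m}{\Phi_i}\big(u\cdot G_i-\tau m\|G_i\|^2\big).
\label{eq:step}
\end{equation}

\emph{Drift.} We have $\tau\le(C_1/C_2)R\zeta/d$ and $m\le2d/\zeta$. For large $C_2$, Lemma~\ref{lem:progress} therefore gives $\tau m\|G_i\|^2\le r\bar S_i/2$ and $\tau m\bar S_i\le r$. In an accurate epoch it follows that $D_i\le-\tau m\bar S_i(\sin\theta_i-r)/\Phi_i$.

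If $5r\le\Delta_i\le1.8$, then $\sin\theta_i=\Delta_i\sqrt{1-\Delta_i^2/4}\ge0.4\Delta_i$ and $\Phi_i\le1.02\Delta_i$, so $(\sin\theta_i-r)/\Phi_i\ge\frac16$. Also $\tau m\bar S_i\ge cC_1R/N\ge12R/N$ for large $C_1$. Hence, in an accurate epoch,
\begin{equation}
D_i\le r\ \text{ always},\qquad D_i\le-2R/N\ \text{ if }5r\le\Delta_i\le1.8 .
\label{eq:drift}
\end{equation}

\emph{Fluctuations.} The sum $\sum_iu\cdot\bar g_i/\Phi_i$ consists of at most $T$ martingale differences, one for each accepted example. We have $u\cdot x^\perp=u^\perp\cdot x^\perp$ and $\|u^\perp\|=\sin\theta_i\le\Phi_i$. So by Lemma~\ref{lem:progress}, each difference has conditional tail $Ce^{-c\xi}$. Since $r/\tau=\zeta T/(2000C_1)$ and $\zeta^2T\ge C_2h$, Lemma~\ref{lem:bern} gives, for large $C_2$,
\[
\P\Big[\max_j\Big|\sum_{i<j}\frac{\tau\,u\cdot\bar g_i}{\Phi_i}\Big|>r\Big]\le e^{-8h}.
\]

Given the past, $\bar g_i$ is a sum of $m$ independent centered vectors of norm at most $2\Lambda\sqrt d$. If balancing is off, then $m=1$ and $\sum_i\|\bar g_i\|^2\le CdT$ always. If it is on, then $\E\|\bar g_i\|\le2\Lambda\sqrt{dm}$, and the bounded differences inequality gives $\E\exp(\|\bar g_i\|^2/(Cdm))\le2$, both conditionally on the past. By Markov's inequality, $\sum_i\|\bar g_i\|^2\le2CdT$ except with probability $2^Ne^{-2N}$. This is at most $e^{-10\ell}$, because $N\ge L^4/2$. In either case, for large $C_2$,
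\[
\sum_i\frac{\tau^2\|\bar g_i\|^2}r\le\frac{CC_1^2R^2}{C_2\,r}\le r .
\]

Combining these bounds with~\eqref{eq:step}, the following holds except with probability $e^{-8h}+3e^{-10\ell}\le e^{-8h}+e^{-8\ell}$. The bounds~\eqref{eq:drift} are true, and for all iterates $i\le j$ that are computed,
\begin{equation}
\Phi_j\le\Phi_i+\sum_{k=i}^{j-1}D_k+3r .
\label{eq:sum}
\end{equation}

\emph{The trajectory.} We show by induction on $j$ that
\begin{equation}
\Delta_j\le\max\{10r,\ \Delta_0+4r-2Rj/N\}.
\label{eq:envelope}
\end{equation}
By the induction hypothesis, $\Delta_i\le\sqrt3+4r<1.8$ for all $i<j$. If $\Delta_i\ge5r$ for all $i<j$, then~\eqref{eq:drift} and~\eqref{eq:sum} give $\Phi_j\le\Delta_0+r-2Rj/N+3r$. Otherwise let $i<j$ be the last index with $\Delta_i<5r$. Then $\Phi_i\le6r$, and the same inequalities give $\Phi_j\le6r+r+3r$. This proves~\eqref{eq:envelope}.

If the epoch does not abort, then $\Delta_N\ge\Delta_0-R>\Delta_0+4r-2R$. So~\eqref{eq:envelope} forces $\Delta_N\le10r=R/200$, which is item~1. If $\Delta_0\le R/4$, then $\|w_j-w_0\|\le\Delta_j+\Delta_0\le R/2+4r<R$ for all $j$, which is item~2.
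\end{proof}

\section{Progress Measure Analysis}

Throughout this section $\zeta$ is valid, $R_{k_0}\le R\le2$, $b=sR$, and $w$ is a unit vector with $\|w-w_0\|\le R$. We first show that every weight used by the algorithm has a large signal. We then bound its imbalance, and combine the two facts through~\eqref{eq:progress}.

\subsection{The Signal}

\begin{lemma}
\label{lem:adm}
Let $q$ be the weight chosen by Algorithm~\ref{alg:epoch} at $w$. Whatever the pool and the unit vectors found in line~\ref{line:eig} of \BAL, the following hold with constants that depend only on $K$.
\begin{enumerate}
\item $q$ vanishes outside $B\cap W$, $\ 0\le q\le\bar q$, $\ \E_Bq\ge c$ and $\E_Bq^2\le C$.
\item $c\zeta\le S(q)\le C$.
\item Under (N1), $\E_B[\beta q]\le C\sqrt{\bar q\,S(q)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:band} throughout.

\emph{Item 1.} These properties are preserved by convex combinations, so it suffices to check $q_j$, $q'$ and $q''$. We have $\P_B[q_0=1]\ge\frac78$, which settles the case where balancing is off. Each further factor of $q_j$ lies in $[0,1]$, and equals $1$ outside a slab $|f\cdot z|\le1/L$. Since $J\le2\ell$,
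\[
\P_B[q_j=1]\ge\tfrac78-JK/L\ge\tfrac34 .
\]
With probability at least $\frac12$, both $q_j=1$ and $|f\cdot z|>\frac1{4K}$, and then $q'\ge\frac1{32K^2}$. With probability at least $\frac12$, both $q_j=1$ and $|f'\cdot z|\le L/2$, and then $q''\ge\frac12$. The upper bounds follow from $q_j,q''\le1$ and $q'\le\min\{L^2,(f\cdot z)^2\}$.

\emph{Item 2.} The upper bound follows from the Cauchy--Schwarz inequality. For the lower bound, note that $\P[B]\ge sR/K\ge cs\epsilon$.

Under (N1), this gives $\P_B[\beta<\zeta]\le C/(c_sL)$. Let $F=\{|a\cdot z|\le\xi\}\cup\{\beta<\zeta\}$. For a small enough constant $\xi=\xi(K)$ and large $C_0$,
\[
\E_B[q\one_F]\le C\sqrt{K\xi+C/(c_sL)}\le\tfrac12\E_Bq .
\]
Since $\beta\ge0$, we get $S(q)\ge\frac12\zeta\xi\,\E_Bq\ge c\zeta$.

Under (N2), $q=q_0$, and the same argument with $F=\{|a\cdot z|\le\xi\}$ gives $\E_B[q|a\cdot z|]\ge c$. The flipped labels have $\P_B$-mass at most $Cc_\nu/c_s$. By Cauchy--Schwarz, $S(q)\ge c-C\sqrt{c_\nu/c_s}\ge c/2$ for small $c_\nu$.

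\emph{Item 3.} Splitting at $|a\cdot z|=\xi$ gives $\E_B[\beta q]\le S(q)/\xi+\bar qK\xi$. Take $\xi=\sqrt{S(q)/\bar q}$.
\end{proof}

\subsection{The Imbalance}

The next lemma is the core of the analysis.

\begin{lemma}
\label{lem:balance}
In an accurate epoch, the chosen weight $q$ satisfies $s|\mu(q)|\le S(q)/4000$.
\end{lemma}

\begin{proof}
Suppose balancing is off. Then $|\mu(q)|\le C\sqrt{S(q)}$. Under (N1) this follows from $|\mu(q)|\le\E_B[\beta q]$ and Lemma~\ref{lem:adm}. Under (N2) it follows from $|\mu(q)|\le1$ and $S(q)\ge c$. So $s|\mu(q)|\le Cc_s\sqrt{\zeta S(q)}\le Cc_sS(q)$, where $C$ depends only on $K$. This proves the claim for small $c_s$.

Now suppose balancing is on, and let $\gamma=CL^7\zeta\in[\zeta,1]$ be as in Lemma~\ref{lem:pool}. We will show that
\begin{equation}
|\mu(q)|\le4L^3S(q)+17L^4\gamma .
\label{eq:imb}
\end{equation}
Since $s=L^{-12}$ and $S(q)\ge c\zeta$, this gives $s|\mu(q)|\le CS(q)/L$, which proves the claim for large $C_0$.

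Write $\mu_j=\sigma\hat\mu(q_j)$. By the choice of $\sigma$ and the test in line~\ref{line:mix}, $\mu_j\ge0$ whenever round $j$ or the final line is reached. Item~1 of Lemma~\ref{lem:pool} applies to $q_j$, to $q'/L^2$, to $q''$, and to $q_j\psi_a/L^2$ for $j<J$. There are three ways to return.

\emph{Line~\ref{line:mix}.} Here $\hat\mu(q)=0$, so $|\mu(q)|\le L^2\gamma$.

\emph{Line~\ref{line:end}.} Here $0\le\mu_J\le2^{-J}\mu_0\le\zeta(1+\gamma)$, so $|\mu(q)|\le3\gamma$.

\emph{Line~\ref{line:stall}.} Here $q=q_j$, $\mu_{j+1}>\mu_j/2$, $\sigma\hat\mu(q')\ge0$ and $\sigma\hat\mu(q'')\ge0$. The definitions give the pointwise identities
\[
q_j\psi_f=L^{-2}q_{j+1}+q',\qquad q_j\psi_{f'}=L^2(q_j-q'').
\]
Hence $\sigma\hat\mu(q_j\psi_f)\ge\mu_j/(2L^2)$ and $\sigma\hat\mu(q_j\psi_{f'})\le L^2\mu_j$. Since $|ytq_j|\le1$, item~2 of Lemma~\ref{lem:pool} gives
\begin{equation}
|v^\top Mv-\sigma\hat\mu(q_j\psi_v)|\le\gamma\qquad\text{for every unit vector }v.
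\label{eq:clip}
\end{equation}
With the guarantee of line~\ref{line:eig}, we obtain
\[
\lambda_{\min}(M)\ge\frac{\mu_j}{2L^2}-\gamma-\frac{\|M\|}{8L^4},\qquad
\lambda_{\max}(M)\le L^2\mu_j+\gamma+\frac{\|M\|}{8L^4}.
\]
Together these imply $\|M\|\le2(L^2\mu_j+\gamma)$. Substituting into the first inequality,
\[
\lambda_{\min}(M)\ge\frac{\mu_j}{4L^2}-2\gamma .
\]
On the other hand, $|\E[y\mid x]|=\beta(x)$ and $\psi_a\le L|a\cdot z|$. So $|\mu(q_j\psi_a)|\le\E_B[\beta q_j\psi_a]\le LS(q_j)$. By~\eqref{eq:clip} and Lemma~\ref{lem:pool},
\[
\lambda_{\min}(M)\le a^\top Ma\le LS(q_j)+L^2\gamma+\gamma .
\]
Comparing the two bounds gives $\mu_j\le4L^3S(q_j)+16L^4\gamma$. Since $|\mu(q_j)|\le\mu_j+\gamma$, this proves~\eqref{eq:imb}.
\end{proof}

\subsection{Progress of One Step}

\begin{lemma}
\label{lem:progress}
Let $q$ be the chosen weight, and let $Q$ be the law of an accepted labeled example. Let $G=\E_Q[yx^\perp]$ and $\bar S=S(q)/\E_Bq$. Then:
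\begin{enumerate}
\item $c\zeta\le\bar S\le C$, and $Q[|v\cdot x^\perp|>\xi]\le Ce^{-c\xi}$ for all $\|v\|\le1$ and $\xi>0$.
\item $m\|G\|^2\le C\bar Sd/\zeta$.
\item In an accurate epoch, $u\cdot G\ge\bar S(\sin\theta-R/4000)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $Q$ with respect to $\P_B$ is $q/\E_Bq$. By Lemma~\ref{lem:adm} and Cauchy--Schwarz, $Q[F]\le C\sqrt{\P_B[F]}$ for every event $F$. Since $v\cdot x^\perp=v^\perp\cdot z$, item~1 follows from Lemmas~\ref{lem:adm} and~\ref{lem:band}.

If balancing is off, then $m=1$ and $\|G\|^2\le C\le C\bar S/\zeta$. If it is on, Lemma~\ref{lem:adm} gives, for every unit $v\perp w$,
\[
|\E_B[yq\,v\cdot z]|\le L\,\E_B[\beta q]+\E_B\big[q\,|v\cdot z|\,\one\{|v\cdot z|>L\}\big]\le CL^2\sqrt{S(q)}+Ce^{-cL}.
\]
Since $e^{-cL}\le\zeta\le C\sqrt{S(q)}$, we get $\|G\|^2\le CL^4\bar S$. Item~2 follows from $m\le2d/(\zeta L^4)$.

Finally, \eqref{eq:progress} gives $(\E_Bq)\,u\cdot G\ge S(q)\sin\theta-Rs|\mu(q)|$. Item~3 now follows from Lemma~\ref{lem:balance}.
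\end{proof}

\section{Acute Initialization}

The initial halfspace is selected by a majority vote, so no labels are spent on comparing candidates.

\begin{lemma}
\label{lem:center}
If more than half of $\mathcal V$ is within $\xi$ of $u$, then $\textsc{Center}(\mathcal V,\xi)$ is within $3\xi$ of $u$.
\end{lemma}

\begin{proof}
Every element within $\xi$ of $u$ qualifies as a center, so a center exists. Two majorities intersect, so every center is within $2\xi$ of such an element.
\end{proof}

\begin{lemma}
\label{lem:init}
With probability at least $1-\delta/4$, $\|v_0-u\|\le\frac3{100}$.
\end{lemma}

\begin{proof}
At most one of the three starting vectors has angle less than $\pi/3$ with $-u$. So two of them are within distance $\sqrt3$ of $u$. An epoch with $R=2$ never aborts. By Lemma~\ref{lem:epoch}, these two runs end within $\frac1{100}$ of $u$, except with probability $2(e^{-8h}+e^{-8\ell})\le\delta/4$. Now apply Lemma~\ref{lem:center}.
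\end{proof}

\section{Basic Lemmas for the Upper Bounds}

\subsection{Basic Facts and Probability Inequalities}

The three lemmas of this subsection are standard.

\begin{lemma}[Power Method]
\label{lem:power}
Line~\ref{line:eig} of \BAL can be carried out with $O(L^5)$ products with $M$, with failure probability at most $e^{-L}$.
\end{lemma}

\begin{proof}
Let $P$ be a positive semidefinite $d\times d$ matrix. With probability $1-p$, $O(\frac1\xi\ln\frac d{\xi p})$ power iterations from a random start give a unit $v$ with $v^\top Pv\ge(1-\xi)\|P\|$~\cite{KW92}. Apply this to $M^2$ to find $\lambda\in[\|M\|,2\|M\|]$. Then apply it to $\lambda\,\mathrm{Id}\pm M$ with $\xi=1/(24L^4)$. Take $p=e^{-L}/3$ each time.
\end{proof}

\begin{lemma}[Maximal Bernstein Inequality]
\label{lem:bern}
Let $Z_1,\dots,Z_T$ be martingale differences with $\P[|Z_i|>\xi\mid\text{past}]\le Ce^{-c\xi}$ for all $\xi>0$. There is $c'=c'(c,C)>0$ such that for all $\xi\in(0,1]$,
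\[
\P\Big[\max_j\Big|\sum_{i\le j}Z_i\Big|>\xi T\Big]\le2e^{-c'\xi^2T}.
\]
\end{lemma}

\begin{proof}
For small $|\lambda|$ and a suitable $C'$, the process $\exp(\lambda\sum_{i\le j}Z_i-C'\lambda^2j)$ is a supermartingale. Apply Ville's inequality with $\lambda$ a small multiple of $\pm\xi$.
\end{proof}

\begin{lemma}[Relative Deviations; {\cite[Theorem 5.1]{BBL05}}]
\label{lem:vc}
Suppose a class of sets has at most $\Pi$ traces on any $2n$ points, and let $V=\frac1n\ln(8\Pi/p)$. Let $P_n$ be the empirical measure of $n$ independent draws from $P$. With probability at least $1-p$, every set $F$ in the class satisfies $|P_n(F)-P(F)|\le C(\sqrt{P(F)V}+V)$.
\end{lemma}

\subsection{Properties of Log-Concave Distributions}

\begin{lemma}
\label{lem:band}
There are universal constants $K,\Lambda\ge1$ such that the following hold for all unit vectors $v,w,w_0$, all $b\in(0,1]$ and all $\xi>0$.
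\begin{enumerate}
\item $\P[B]\ge b/K$ and $\dis(v)\le K\|v-u\|$.
\item $\P[|v\cdot X|\le\xi]\le K\xi$ and $\P[|v\cdot X|>\xi]\le Ke^{-\xi/K}$. The same two bounds hold for $v\cdot z$ under $\P_B$.
\item If $\|w-w_0\|\le R\le2$ and $b\le R/2$, then $\P_B[W]\ge\frac78$ and $cR\le\P[W]\le CR$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every two-dimensional marginal of $D_X$ is isotropic and log-concave. Its density $p$ satisfies $p\le C$ everywhere, and $p\ge c$ on the disc of radius $\frac19$ \cite[Theorem 5.14]{LV07}. If $p(x)\ge p(0)/e$, then $p\ge c/e$ on a triangle of area $\|x\|/9$, so $\|x\|\le C$. The concavity of $\ln p$ along rays then gives $p(x)\le Ce^{-c\|x\|}$ for all $x$. These density bounds are the only properties of $D_X$ that our upper bounds use.

Integrating them over strips and wedges gives item~1 and the first part of item~2. For the second part, choose a unit $f\perp w$ with $v\in\mathrm{span}(w,f)$. Under $\P_B$, the pair $(t,f\cdot z)$ has density
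\[
\frac{b\,p(b\xi_1,\xi_2)}{\P[B]}\one\{|\xi_1|\le1\}\le Ce^{-c\|(\xi_1,\xi_2)\|}.
\]
The right side is rotation invariant. So $v\cdot z$ has density at most $Ce^{-c|\xi|}$, as required.

For item~3, note that on $B$ we have $|w_0\cdot x|\le R+|(w_0-w)\cdot x|$. Since $b\le1$, we can write $(w_0-w)\cdot x=g\cdot z$ with $\|g\|\le R$. Also $\E_B\|x\|^2\le\E_B\|z\|^2\le Cd$. So for large $\Lambda$, each of the two constraints defining $W$ fails with $\P_B$-probability at most $\frac1{16}$. Taking $w=w_0$ and $b=R/2$ gives $\P[W]\ge cR$. Item~2 gives $\P[W]\le K\Lambda R$.
\end{proof}

\subsection{Properties of the Pool}

The iterates depend on the pool, so we need estimates that hold for all $w$ at once. Item~2 below is a bound of the type studied in~\cite{ALPT10}. We prove it directly, by the classical Perceptron mistake bound and a compression argument.

\begin{lemma}
\label{lem:pool}
Suppose balancing is on, $R_{k_0}\le R\le2$ and $b=sR$. Let $\gamma=CL^7\zeta$. With probability at least $1-e^{-10\ell}$ over the pool, the following hold for every unit vector $w$.
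\begin{enumerate}
\item Let $q$ be the product of $\one_{B\cap W}$ and at most $J$ factors $\phi_i(|v_i\cdot z|)$, where $v_i\in\R^d$ and $\phi_i:[0,\infty)\to[0,1]$ is monotone. Then $|\hat\mu(q)-\mu(q)|\le\gamma$.
\item $\hat\E[((v\cdot z)^2-L^2)_+]\le\gamma$ for every unit vector $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega=\P[W]/\P[B]$. By Lemma~\ref{lem:band}, $\omega\le C/s=CL^{12}$. Recall that $\zeta<L^{-28}$.

\emph{Item 1.} Consider the class of all sets
\[
F=\{y=\pm1\}\cap B\cap\{\pm t>\xi_0\}\cap\bigcap_i\{\phi_i(|v_i\cdot z|)>\xi_i\},
\]
as $w$, the two signs, and the $v_i,\phi_i,\xi_i$ vary. Since $z$ is linear in $x$, each constraint on $x$ is a union or an intersection of two halfspaces. Halfspaces have at most $(2n+1)^{d+1}$ traces on $2n$ points. So the class has $\ln\Pi\le CJd\ln(2n+1)\le Cd\ell^2$.

Apply Lemma~\ref{lem:vc} to $D$ conditioned on $W$, with $p=e^{-11\ell}$. Then $V\le L^2\zeta^2$, and $\P[F\mid W]\le1/\omega$. Multiplying the deviation bound by $\omega$ gives, for all $F$,
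\[
|\hat\E[\one_F]-\P_B[F\cap W]|\le C(\sqrt{\omega V}+\omega V)\le C(L^7\zeta+L^{14}\zeta^2)\le\gamma/4 .
\]
Split $ytq$ into four terms according to the signs of $y$ and $t$. Write each $[0,1]$-valued factor $\phi$, including $|t|$, as $\int_0^1\one\{\phi>\xi\}\,d\xi$. On $W$, each term is then, up to sign, an average of indicators $\one_F$. Item~1 follows.

\emph{Item 2.} Let $x_1,\dots,x_n$ be the pool and let $H=L/4$. By Lemma~\ref{lem:band}, every fixed unit $f$ has $\P[|f\cdot X|>H\mid W]\le p_0$, where $p_0=Ce^{-H/K}/\epsilon$. Consider the following event:
\begin{quote}
For every $k\ge1$ and every signed sum $g$ of $k$ distinct pool points, fewer than $k$ of the other pool points satisfy $|g\cdot x_i|>H\|g\|$.
\end{quote}
By independence and a union bound, it fails with probability at most $\sum_{k\ge1}(2n)^kn^kp_0^k$. This is at most $e^{-11\ell}$ for large $C_0$. Assume that the event holds.

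Fix $\|f\|\le1$ and $\xi\ge2H$, and suppose that $U=\{i:|f\cdot x_i|>\xi\}$ is nonempty. For $i\in U$, let $x_i'=\sign(f\cdot x_i)x_i$. Start from $g_0=0$. While some unused $i\in U$ has $g_k\cdot x_i'\le H\|g_k\|$, set $g_{k+1}=g_k+x_i'$. Then
\[
\|g_{k+1}\|^2\le\|g_k\|^2+2H\|g_k\|+\Lambda^2d,
\]
and by induction $\|g_k\|\le kH+\Lambda\sqrt{kd}$. Also $\|g_k\|\ge f\cdot g_k\ge k\xi$. So the process stops at some $k$ with $1\le k\le4\Lambda^2d/\xi^2$. At that point every unused $i\in U$ has $|g_k\cdot x_i|>H\|g_k\|$. By the event above, $|U|<2k\le8\Lambda^2d/\xi^2$.

The set $U$ is empty for $\xi\ge\Lambda\sqrt d$. Integrating over $\xi$, we get
\[
\sum_i\big((f\cdot x_i)^2-4H^2\big)_+=\int_{2H}^\infty2\xi\,\#\{i:|f\cdot x_i|>\xi\}\,d\xi\le16\Lambda^2d\ln(\Lambda\sqrt d)\le dL .
\]
On $B$ we have $(v\cdot z)^2\le2+2(v^\perp\cdot x)^2$. Since $L^2\ge2+8H^2$, it follows that $((v\cdot z)^2-L^2)_+\le2((v^\perp\cdot x)^2-4H^2)_+$. So the quantity in item~2 is at most $2\omega dL/n\le CL^{13}\zeta^2\le\gamma$.
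\end{proof}

\section{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $\mathcal F$ be a set of $e^{cd}$ unit vectors orthogonal to $e_1$, at pairwise distance at least $\frac12$. Let $\phi=\arcsin(13\epsilon)$, and let $u_f=e_1\cos\phi+f\sin\phi$ for $f\in\mathcal F$. Two distinct targets $u_f$ are at distance at least $6.5\epsilon$, so they disagree with probability at least $6.5\epsilon/\pi>2\epsilon$. A successful learner therefore identifies $f$ with probability at least $\frac34$.

We use a function $\beta$ with values in $[0,\frac12]$ that does not depend on the target. Let $P_f$ and $P_0$ be the laws of the transcript under the targets $u_f$ and $e_1$. We include all $n_u$ examples and the learner's random bits in the transcript, since their law does not depend on the target. By Fano's inequality,
\[
\max_f\mathrm{KL}(P_f\,\|\,P_0)\ge\tfrac34\ln|\mathcal F|-\ln2\ge cd .
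\]

Let $E_f$ be the region where $u_f$ and $e_1$ disagree. Outside $E_f$ the two label distributions coincide. Inside it, their divergence is $\beta\ln\frac{1+\beta}{1-\beta}\le4\beta^2$. By the chain rule, some $f$ satisfies
\begin{equation}
cd\le\E_{P_f}\sum_{x\text{ queried}}4\beta(x)^2\,\one_{E_f}(x).
\label{eq:kl}
\end{equation}

For item~1, take $\beta\equiv1-2\eta$. Extending the sum to all examples bounds the right side of~\eqref{eq:kl} by $4n_u(1-2\eta)^2\phi/\pi$. This gives the claim.

For item~2, take $\beta(x)=\frac12\min\{1,|e_1\cdot x|\}^\kappa$. Then $\P[\beta\le\xi]\le(2\xi)^{1/\kappa}$, so the Tsybakov condition holds. On $E_f$ we have $|e_1\cdot x|\le|f\cdot x|\tan\phi$, and $e_1\cdot X$ and $f\cdot X$ are independent standard Gaussians. Extending the sum to all examples bounds the right side of~\eqref{eq:kl} by
\[
n_u\,\E(|f\cdot X|\tan\phi)^{2\kappa+1}=O_\alpha(n_u\epsilon^{2\kappa+1}).
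\]
Alternatively, the sum has at most $n_l$ terms, so the right side of~\eqref{eq:kl} is also at most
\[
n_l\,\E\max_{i\le n_u}(|f\cdot X_i|\tan\phi)^{2\kappa}=O_\alpha\big(n_l\,\epsilon^{2\kappa}\ln^\kappa(2n_u)\big).
\]
Since $2\kappa+1=(2-\alpha)/\alpha$ and $2\kappa=(2-2\alpha)/\alpha$, both claims follow.
\end{proof}

\end{document}
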